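\documentclass[3p,times,final,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\V}{\mathrm{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Ex}{Example}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Bayesian adaptation from a pointwise bound on the posterior density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The posterior distribution of a random polygon prior adapts to H\"older regularity $\beta\in(0,2]$ and contracts at the rate $(n/\log n)^{-\beta/(2\beta+1)}$. We give a short, self-contained proof of this theorem of Scricciolo that uses no tests, no covering or truncation of the model, and no estimate of the prior mass of Kullback--Leibler neighborhoods. One deterministic inequality between the likelihood and the marginal likelihood replaces all of them. The same method proves the companion theorem on Dirichlet process mixtures of Gaussian densities.
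\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

A prior on densities is adaptive when its posterior contracts at nearly the minimax rate over a range of smoothness classes, although the smoothness plays no part in its definition. Theorem~1 of \citet{S2014a} asserts this property for polygons with a random number of bins and Dirichlet weights. Our aim is to prove that theorem, in full, by elementary means. Theorem~2 of the same article, which concerns Gaussian mixtures and goes back to \citet{S2014b}, is treated as a second application.

Three approaches to contraction rates are relevant here.
\begin{itemize}
\item[(a)] The approach by tests of \citet{GGV2000} and \citet{SW2001}.
\item[(b)] The approach that covers the model by small sets and sums powers of their prior masses, as in \citet{WLP2007} and Corollary~3.3 of \citet{Z2006}.
\item[(c)] The approach that raises the likelihood to a power smaller than one, as in \citet{WH2001}, \citet{Z2006} and \citet{BPY2019}.
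\end{itemize}

Approach (a) is the usual one for Dirichlet mixtures of basis densities; see \citet{G2001}, \citet{S2007}, \citet{SG2015} and, for a general statement with $\log f_0$ bounded, Theorem~3.5 of \citet{BG2019}. It is also the framework of \citet{S2014a}, where the approximation result behind Theorem~1 is proved and the other steps are not written out. The general theorem rests on the existence of exponentially powerful tests between Hellinger balls. To apply it, one truncates the model, bounds the entropy of the retained part and the prior mass of the rest, and bounds below the prior mass of a Kullback--Leibler neighborhood through a small-ball estimate for the Dirichlet distribution. Approach (b) dispenses with tests, but retains the covering and the small-ball estimate. Approach (c) needs no covering, but its conclusions concern a tempered posterior rather than the one given by Bayes' rule.

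We observe that, for Dirichlet mixtures, the calculation of (c) applies to the ordinary posterior. Let $\{f_\theta:\theta\in\Theta\}$ be a jointly measurable family of Lebesgue densities and $\Pi$ a prior on $\Theta$. For $x=(x_1,\ldots,x_n)$ write
\[
L_\theta(x)=\prod_{i=1}^nf_\theta(x_i),\qquad m(x)=\int L_\theta(x)\,\Pi(\dd\theta),
\]
so that $L_\theta/m$ is the density of the posterior with respect to the prior. Suppose that a measurable function $W$ on $\Theta$, which may depend on $n$, satisfies
\begin{equation}\label{dom}
L_\theta(x)\leq W(\theta)\,m(x)\qquad\text{for all $\theta$ and all $x$.}
\end{equation}
This inequality can be used twice. At a single point $\theta^*$ approximating the truth, it bounds the denominator $m$ from below. At a general point, it gives $L_\theta/m\leq W(\theta)^s(L_\theta/m)^{1-s}$ for $0<s<1$, which tempers the likelihood at the cost of the factor $W^s$. For polygons, $L_\theta$ is a polynomial in the weights with non-negative coefficients, and \eqref{dom} is checked one monomial at a time.

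The two ingredients have known origins. The comparison of monomials is the argument of \citet{CO1996} for universal portfolios. The fractional moment calculation belongs to approach (c). The closest earlier work is \citet{Z2006}: Proposition~\ref{prop:gen} below is a variant of his information inequality, with a pointwise bound in place of the divergence of the posterior from the prior. Since $\log W$ bounds a worst-case regret, the link between regret and risk developed by \citet{GM2017} is also related. What we add is the double use of \eqref{dom}, which we have not seen applied to these theorems, and a form of \eqref{dom} for Gaussian mixtures. For the latter model, \citet{BW2026} obtain consistency without prior entropy conditions by a different argument, which also expands $m$ over partitions.

Throughout, $X^{(n)}=(X_1,\ldots,X_n)$ is an i.i.d.\ sample from a density $f_0$, with law $P_0^n$ and expectation $\E_0^n$. The Bayes' estimator is $\hat f_n=\int f_\theta\,\Pi(\dd\theta\mid X^{(n)})$. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and denote by $\KL(f_0;f)$ and $\V(f_0;f)$ the mean and the variance of $\log(f_0/f)(X_1)$. The symbol $\lesssim$ hides a constant factor that does not depend on $n$.

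Section~\ref{sec:2} states the results and Section~\ref{sec:3} comments on their scope. The complete proof of the polygon theorem occupies \ref{app:gen} to \ref{app:th1}. The last two appendices concern Gaussian mixtures only.

\section{Adaptation by Dirichlet mixtures}\label{sec:2}

Both examples rest on the following finite-sample statement, proved in \ref{app:gen}.

\begin{proposition}\label{prop:gen}
Assume \eqref{dom}. Let $s\in(0,1/2]$, $\theta^*\in\Theta$ and $D\geq1$ be such that
\begin{equation}\label{four}
\max\left\{n\,\KL(f_0;f_{\theta^*}),\ \ n\,\V(f_0;f_{\theta^*}),\ \ \log W(\theta^*),\ \ \log\int W^s\,\dd\Pi\right\}\leq D.
\end{equation}
Then
\[
\E_0^n\left[\Pi\Big(\theta:\,h^2(f_\theta,f_0)>\frac{6D}{sn}\,\Big|\,X^{(n)}\Big)\right]\leq\frac3D,
\qquad
\E_0^n\left[\int h^2(f_\theta,f_0)\,\Pi(\dd\theta\mid X^{(n)})\right]\leq\frac{3D}{sn}.
\]
\end{proposition}

These bounds pass to the $L^1$-metric and to the Bayes' estimator, because the Cauchy--Schwarz and Jensen inequalities give
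\begin{equation}\label{L1}
\|f_\theta-f_0\|_1\leq2h(f_\theta,f_0),\qquad
\|\hat f_n-f_0\|_1^2\leq4\int h^2(f_\theta,f_0)\,\Pi(\dd\theta\mid X^{(n)}).
\end{equation}

\begin{Ex}[Random polygons]
Split $[0,1]$ into $k$ equal bins $A_{1,k},\ldots,A_{k,k}$, with midpoints $c_{j,k}=(j-1/2)/k$. Call a continuous function a \emph{$k$-polygon} if it is affine between consecutive midpoints and constant on $[0,c_{1,k}]$ and on $[c_{k,k},1]$. Let $\psi_{j,k}$ be the $k$-polygon equal to $k$ at $c_{j,k}$ and to $0$ at the other midpoints. Each $\psi_{j,k}$ is a probability density, so the $k$-polygons that are densities are exactly the mixtures
\[
p_{\w}=\sum_{j=1}^kw_j\psi_{j,k},\qquad \w\in\Delta^{k-1}=\Big\{\w\in[0,1]^k:\,\sum_jw_j=1\Big\}.
\]
The \emph{polygonally smoothed prior} of \citet{S2007} is specified by a distribution $\rho$ on the positive integers and a finite measure $\alpha$ on $[0,1]$. It draws $\theta=(k,\w)$ as
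\[
k\sim\rho,\qquad \w\mid k\sim\mathrm{Dir}\big(\alpha(A_{1,k}),\ldots,\alpha(A_{k,k})\big),
\]
and sets $f_\theta=p_\w$. Inequality \eqref{dom} comes from the next result, proved in \ref{app:dir}.

\begin{proposition}\label{prop:dir}
Let $\mathbf v\sim\mathrm{Dir}(\alpha_1,\ldots,\alpha_k)$, let $\bar\alpha=\sum_j\alpha_j$, and let $0<\alpha_*\leq\min\{1,\alpha_1,\ldots,\alpha_k\}$. For all $\w\in\Delta^{k-1}$ and $x\in[0,1]^n$,
\[
\prod_{i=1}^np_\w(x_i)\leq(en)^{\bar\alpha}\,(n/\alpha_*)^k\;\E\prod_{i=1}^np_{\mathbf v}(x_i).
\]
\end{proposition}

Let $[f]_\beta$ be the H\"older constant of $f$ with exponent $\beta$ if $\beta\in(0,1]$, and that of $f'$ with exponent $\beta-1$ if $\beta\in(1,2]$. Let $C^\beta([0,1])$ be the class of densities with $[f]_\beta<\infty$. We assume that
\begin{equation}\label{truth}
f_0\in C^\beta([0,1])\ \text{ with }\beta\in(0,2],\qquad \|1/f_0\|_1<\infty,\qquad f_0'(0)=f_0'(1)=0\ \text{ if }\beta>1.
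\end{equation}
For $\beta>1$, the boundary conditions (BC1) and (BC2) of \citet{S2014a} require $f_0'(x)=a_0x^p+o(x^p)$ at $0$ and $f_0'(x)=b_0(1-x)^q+o((1-x)^q)$ at $1$, with $p,q\geq\beta-1>0$. They therefore imply the last condition in \eqref{truth}. We need only one approximating polygon, rather than a neighborhood of them. It is constructed in \ref{app:approx}.

\begin{proposition}\label{prop:approx}
Under \eqref{truth}, for every $k$ there is $\w^*\in\Delta^{k-1}$ such that
\[
\max\{\KL(f_0;p_{\w^*}),\,\V(f_0;p_{\w^*})\}\leq4\,[f_0]_\beta^2\,\|1/f_0\|_1\,k^{-2\beta}.
\]
\end{proposition}

The three propositions are combined in \ref{app:th1} to give the main result, which contains Theorem~1 of \citet{S2014a}.

\begin{theorem}\label{th1}
Let $f_0$ satisfy \eqref{truth}. Let $\Pi$ be a polygonally smoothed prior for which $\alpha$ has a continuous positive density on $[0,1]$ and, for some $B_1,B_2,\beta_1,\beta_2>0$,
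\[
B_1e^{-\beta_1k\log k}\leq\rho(k)\leq B_2e^{-\beta_2k\log k},\qquad k\geq1.
\]
Put $\epsilon_n=(n/\log n)^{-\beta/(2\beta+1)}$. Then, for every sufficiently large constant $M$,
\[
\E_0^n\big[\Pi(\theta:\,\|f_\theta-f_0\|_1>M\epsilon_n\mid X^{(n)})\big]\to0,
\qquad
\E_0^n\big[\|\hat f_n-f_0\|_1^2\big]=O(\epsilon_n^2).
\]
Both assertions hold uniformly over densities satisfying \eqref{truth} with $[f_0]_\beta$ and $\|1/f_0\|_1$ bounded by a given constant.
\end{theorem}
\end{Ex}

\begin{Ex}[Gaussian mixtures]
Now let $\theta=(F,\sigma)$, where $F=\sum_j\pi_j\delta_{z_j}$ is a discrete distribution on $\mathbb R$ and $\sigma>0$. Let $f_\theta=F*\phi_\sigma$, with $\phi_\sigma$ the $N(0,\sigma^2)$ density. The prior is $\Pi=\mathrm{DP}(\alpha)\times G$. Here $G$ is the inverse-gamma law with density proportional to $\sigma^{-\nu-1}e^{-\lambda/\sigma}$, where $\nu,\lambda>0$. The base measure $\alpha$ has total mass $\bar\alpha$ and a continuous positive density of exact order $e^{-b|z|^\delta}$ as $|z|\to\infty$, where $b>0$ and $0<\delta\leq2$. The counterpart of Proposition~\ref{prop:dir} is proved in \ref{app:dp}.

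\begin{proposition}\label{prop:dp}
Put $y(z)=e^{b(1+|z|)^\delta}$. For a constant $C\geq1$ depending only on the prior, \eqref{dom} holds with
\[
W(F,\sigma)=Cn^{\bar\alpha+1}(1+\sigma)^\nu e^{\lambda/\sigma}\prod_j\big[1+Cn^3(1+1/\sigma)\,\pi_j\,y(z_j)\big]\in[1,\infty].
\]
Moreover, $\log\int W^s\,\dd\Pi\lesssim(\log n)^2$ for $s=1/\log n$ and $n\geq8$.
\end{proposition}

One of the hypotheses of Theorem~2 of \citet{S2014a} is that, for all small $\sigma$, some distribution $F_\sigma$ with $N_\sigma$ atoms in $[-a_\sigma,a_\sigma]$ approximates $f_0$ in the following sense. Writing $d_\sigma=\max\{\KL(f_0;F_\sigma*\phi_\sigma),\,\V(f_0;F_\sigma*\phi_\sigma)\}$,
\begin{equation}\label{hyp}
\begin{array}{llll}
d_\sigma\lesssim\sigma^{2\beta}, & a_\sigma=|\log\sigma|^{\rho_1}, & N_\sigma\lesssim|\log\sigma|^{\rho_2}/\sigma, &\text{if }r=0,\\[3pt]
d_\sigma\lesssim e^{-c\sigma^{-r}}, & a_\sigma=\sigma^{-r/2}, & N_\sigma\lesssim(a_\sigma/\sigma)^2, &\text{if }r\in[1,2].
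\end{array}
\end{equation}
Here $\beta,c>0$ and $\rho_1,\rho_2\geq0$ are fixed, the hidden constants do not depend on $\sigma$, and $r$ distinguishes the ordinary smooth from the supersmooth case. That theorem uses the second moment in place of the smaller quantity $\V$, and also imposes a condition on the Fourier transform of $f_0$. It is thus contained in the following statement, proved in \ref{app:th2}.

\begin{theorem}\label{th2}
Assume \eqref{hyp}. Put $\epsilon_n^*=n^{-\beta/(2\beta+1)}$ if $r=0$ and $\epsilon_n^*=n^{-1/2}$ if $r\in[1,2]$. There is $\kappa>0$ such that, for every sufficiently large constant $M$,
\[
\E_0^n\big[\Pi(\theta:\,\|f_\theta-f_0\|_1>M\epsilon_n^*(\log n)^\kappa\mid X^{(n)})\big]\to0,
\qquad
\E_0^n\big[\|\hat f_n-f_0\|_1^2\big]=O\big((\epsilon_n^*)^2(\log n)^{2\kappa}\big).
\]
\end{theorem}
\end{Ex}

\section{Final remarks}\label{sec:3}

The shape of the polygons matters only in Proposition~\ref{prop:approx}. The rest of the proof of Theorem~\ref{th1} applies verbatim to any densities $\psi_{1,k},\ldots,\psi_{k,k}$, such as histogram cells, Bernstein polynomials or normalized B-splines. It also gives contraction in the Hellinger metric. The risk of the Bayes' estimator requires no separate estimate of the speed at which the posterior probability vanishes.

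The method does not remove logarithmic factors, since our bound charges a power of $n$ for every component. In Theorem~\ref{th2}, as in the original statement, the approximation property \eqref{hyp} is an assumption and the exponent $\kappa$ is left unspecified. The proof supplies a value of $\kappa$, which we do not claim to be the best known.

\appendix

\section{Proof of Proposition \ref{prop:gen}}\label{app:gen}

\begin{proof}
Write $h_\theta=h(f_\theta,f_0)$ and $L_0=\prod_if_0(X_i)$, and evaluate $L_\theta$ and $m$ at $X^{(n)}$. By the weighted arithmetic--geometric mean inequality, $f_\theta^{1-s}f_0^s\leq(1-2s)f_\theta+2s\sqrt{f_\theta f_0}$. Integrating gives $\int f_\theta^{1-s}f_0^s\leq1-sh_\theta^2\leq e^{-sh_\theta^2}$. Hence, by Fubini's theorem and \eqref{four},
\[
Z:=\int e^{snh_\theta^2}\,W(\theta)^s\,(L_\theta/L_0)^{1-s}\,\Pi(\dd\theta)
\qquad\text{satisfies}\qquad
\E_0^n[Z]\leq\int W^s\,\dd\Pi\leq e^D.
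\]
The variable $S:=\log(L_0/L_{\theta^*})$ has mean and variance at most $D$. By \eqref{dom} at $\theta^*$, almost surely $m>0$ and $L_0/m\leq e^{D+S}$. By \eqref{dom} at $\theta$, we have $L_\theta/m\leq W(\theta)^s(L_\theta/m)^{1-s}$. Therefore
\begin{equation}\label{key}
R:=\int e^{snh_\theta^2}\,\Pi(\dd\theta\mid X^{(n)})\leq(L_0/m)^{1-s}Z\leq e^{(1-s)(D+S)}Z.
\end{equation}

By the inequalities of Chebyshev and Markov, the event $\{S\leq2D,\ Z\leq e^{2D}\}$ fails with probability at most $1/D+e^{-D}$. On this event $R\leq e^{5D}$, so $\Pi(snh_\theta^2>6D\mid X^{(n)})\leq e^{-6D}R\leq e^{-D}$. Since $1/D+2e^{-D}\leq3/D$, the first assertion follows. The second follows from \eqref{key} and two applications of Jensen's inequality:
\[
sn\,\E_0^n\left[\int h_\theta^2\,\Pi(\dd\theta\mid X^{(n)})\right]\leq\E_0^n[\log R]\leq2D+\log\E_0^n[Z]\leq3D.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:dir}}\label{app:dir}

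\begin{proof}
We follow \citet{CO1996}, with cruder constants. Write $(t)_N=t(t+1)\cdots(t+N-1)$, with $(t)_0=1$. For non-negative integers $N_j$ and non-negative $w_j$ with $\sum_jw_j\leq1$,
\begin{equation}\label{facts}
\prod_jw_j^{N_j}\leq\frac{\prod_jN_j!}{(\sum_jN_j)!},
\qquad\qquad
\frac{(\bar\alpha)_n}{n!}\leq\prod_{i=1}^n\Big(1+\frac{\bar\alpha}i\Big)\leq(en)^{\bar\alpha}.
\end{equation}
The first holds because a multinomial probability is at most one, and the second because $\sum_{i\leq n}1/i\leq1+\log n$.

The product $\prod_i\sum_jw_j\psi_{j,k}(x_i)$ is a combination, with non-negative coefficients, of monomials $\prod_jw_j^{N_j}$ with $\sum_jN_j=n$. It suffices to prove the inequality for each monomial. For $1\leq N\leq n$ we have $(\alpha_j)_N\geq\alpha_*(N-1)!$, so $(\alpha_j)_N\geq(\alpha_*/n)N!$ for $0\leq N\leq n$. The formula for Dirichlet moments and \eqref{facts} now give
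\[
\E\prod_jv_j^{N_j}=\frac{\prod_j(\alpha_j)_{N_j}}{(\bar\alpha)_n}
\geq\frac{(\alpha_*/n)^k}{(en)^{\bar\alpha}}\,\frac{\prod_jN_j!}{n!}
\geq\frac{(\alpha_*/n)^k}{(en)^{\bar\alpha}}\prod_jw_j^{N_j}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:approx}}\label{app:approx}

\begin{proof}
Let $g$ be the $k$-polygon that agrees with $f_0$ at the midpoints, and put $\eta=[f_0]_\beta k^{-\beta}$. We claim that $\|g-f_0\|_\infty\leq\eta$. For $\beta\leq1$, this holds because $g(x)$ is a convex combination of values of $f_0$ at points within $1/k$ of $x$. For $\beta>1$, consider any of the intervals into which the midpoints cut $[0,1]$. The slope of $g$ there equals $f_0'$ at some point of that interval: by the mean value theorem for an inner interval, and by $f_0'(0)=f_0'(1)=0$ for the two outer ones. So $|g'-f_0'|\leq[f_0]_\beta k^{1-\beta}$ on the interval. Its length is at most $1/k$ and $g-f_0$ vanishes at one of its endpoints, which proves the claim.

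As is customary in bracketing arguments, we shift $g$ upwards. The $k$-polygon $u=g+\eta$ satisfies $f_0\leq u\leq f_0+2\eta$, so $u/\int u=p_{\w^*}$ for some $\w^*\in\Delta^{k-1}$. Let $\xi=(u/f_0)(X_1)-1$. Since $f_0>0$ almost everywhere, $\int u=1+\E\xi$, and
\[
\xi\geq0,\qquad\E\xi^2\leq4\eta^2\|1/f_0\|_1,\qquad\log(f_0/p_{\w^*})(X_1)=\log(1+\E\xi)-\log(1+\xi).
\]
Using $t-t^2\leq\log(1+t)\leq t$ for $t\geq0$, we obtain
\[
\KL(f_0;p_{\w^*})\leq\E[\xi-\log(1+\xi)]\leq\E\xi^2,\qquad
\V(f_0;p_{\w^*})\leq\E[\log^2(1+\xi)]\leq\E\xi^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{app:th1}

\begin{proof}
Let $n\geq3$ and $\bar\alpha=\alpha([0,1])$. Let $c_0\in(0,1]$ be a lower bound for the density of $\alpha$, so that $\alpha(A_{j,k})\geq c_0/k$. Keep only the $k$th term of the mixture $m$, and apply Proposition~\ref{prop:dir} and the lower bound on $\rho$:
\[
L_{(k,\w)}\leq\frac{(en)^{\bar\alpha}(nk/c_0)^k}{\rho(k)}\,m\leq(nk)^{Ck}\,m,
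\]
for a constant $C\geq\beta_2$ depending only on the prior. Thus \eqref{dom} holds with $W(k,\w)=(nk)^{Ck}$.

Take $s=\beta_2/(7C)$ and $t=n^{1/6}$. By the upper bound on $\rho$ and the inequality $(t/k)^k\leq2^{-k}(2t)^k/k!\leq2^{-k}e^{2t}$,
\[
\int W^s\,\dd\Pi\leq B_2\sum_{k\geq1}k^{-\beta_2k}(nk)^{\beta_2k/7}=B_2\sum_{k\geq1}(t/k)^{6\beta_2k/7}\lesssim e^{2\beta_2t}.
\]
Hence $\log\int W^s\,\dd\Pi\lesssim n^{1/6}\leq n\epsilon_n^2$, because $\beta\leq2$.

Finally, take $\theta^*=(k_n,\w^*)$, with $k_n=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ and $\w^*$ from Proposition~\ref{prop:approx}. Then
\[
n\max\{\KL(f_0;f_{\theta^*}),\V(f_0;f_{\theta^*})\}\lesssim nk_n^{-2\beta}\leq n\epsilon_n^2,
\qquad
\log W(\theta^*)=Ck_n\log(nk_n)\lesssim n\epsilon_n^2.
\]
So \eqref{four} holds with $D=C'n\epsilon_n^2\to\infty$, where $C'$ depends only on the prior and on upper bounds for $[f_0]_\beta$ and $\|1/f_0\|_1$. Since $s$ is a constant, Proposition~\ref{prop:gen} and \eqref{L1} give both assertions, for any $M\geq(24C'/s)^{1/2}$.
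\end{proof}

\section{Proof of Proposition \ref{prop:dp}}\label{app:dp}

We use two classical descriptions of $F\sim\mathrm{DP}(\alpha)$. The first is the moment formula \citep{Lo1984}: for non-negative measurable $g_1,\ldots,g_n$,
\begin{equation}\label{Lo}
\E\prod_{i=1}^n\int g_i\,\dd F=\frac1{(\bar\alpha)_n}\sum_{\mathcal P}\prod_{B\in\mathcal P}(|B|-1)!\int\prod_{i\in B}g_i\,\dd\alpha,
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\ldots,n\}$. The second is the gamma process representation \citep{F1973,K1993}. Let $(\gamma_j,z_j)$ be the points of a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\mu=\gamma^{-1}e^{-\gamma}\dd\gamma\,\alpha(\dd z)$. Then $T=\sum_j\gamma_j$ has the $\mathrm{Gamma}(\bar\alpha,1)$ law, and $F=\sum_j(\gamma_j/T)\delta_{z_j}$ is a $\mathrm{DP}(\alpha)$ process independent of $T$. We also use the exponential formula $\E\prod_j[1+g(\gamma_j,z_j)]=\exp\int g\,\dd\mu$, valid for $g\geq0$.

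\begin{proof}
$(i)$ \emph{The pointwise bound.} Fix $(F,\sigma)$ and $x$. Put $J=[\sigma(1+1/n),\,\sigma(1+2/n)]$ and $I_j=\{z:\,|z-z_j|\leq\min(\sigma,1)/n\}$. For $\tau\in J$, $z\in I_j$ and $u\in\mathbb R$, the Cauchy--Schwarz inequality gives
\[
\frac{(u-z)^2}{\tau^2}\leq\frac{(u-z_j)^2}{\sigma^2}+\frac{(z-z_j)^2}{\tau^2-\sigma^2}\leq\frac{(u-z_j)^2}{\sigma^2}+\frac1{2n}.
\]
As $\tau/\sigma\leq e^{2/n}$, it follows that $\phi_\sigma(u-z_j)\leq e^{3/n}\phi_\tau(u-z)$. Fix $\tau\in J$. Multiplying over a set $B$ of observations and averaging over $z\in I_j$,
\[
\prod_{i\in B}\phi_\sigma(x_i-z_j)\leq e^{3|B|/n}\frac{Q_B}{\alpha(I_j)},\qquad Q_B:=\int\prod_{i\in B}\phi_\tau(x_i-z)\,\alpha(\dd z).
\]
Expand $L_{(F,\sigma)}(x)=\prod_i\sum_j\pi_j\phi_\sigma(x_i-z_j)$, and group the terms according to which observations share an index $j$. The contribution of a partition $\{B_1,\ldots,B_K\}$ is at most
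\[
e^3\sum_{j_1,\ldots,j_K\text{ distinct}}\ \prod_{l=1}^K\frac{\pi_{j_l}^{|B_l|}Q_{B_l}}{\alpha(I_{j_l})}
\leq e^3\Bigg[\prod_{l=1}^K(|B_l|-1)!\,Q_{B_l}\Bigg]\frac{K!}{(n-K)!}\sum_{j_1<\cdots<j_K}\ \prod_{l=1}^K\frac{\pi_{j_l}}{\alpha(I_{j_l})},
\]
where we applied the first inequality in \eqref{facts} to $\prod_l\pi_{j_l}^{|B_l|-1}$. Since $K!/(n-K)!\leq n^{2K}/n!$, the factor following the square bracket is at most $U/n!$, with $U=\prod_j[1+n^2\pi_j/\alpha(I_j)]$. Summing over partitions and using \eqref{Lo} and \eqref{facts},
\[
L_{(F,\sigma)}(x)\leq e^3(en)^{\bar\alpha}\,U\;\E\big[L_{(F',\tau)}(x)\big],\qquad F'\sim\mathrm{DP}(\alpha).
\]
Integrating over $\tau\in J$ with respect to $G$ yields $L_{(F,\sigma)}\leq e^3(en)^{\bar\alpha}\,U\,m/G(J)$. The assumptions on the prior give $1/G(J)\lesssim n\sigma^\nu e^{\lambda/\sigma}$ and $1/\alpha(I_j)\lesssim n(1+1/\sigma)y(z_j)$, uniformly in $\sigma$ and $z_j$. This proves \eqref{dom}.

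$(ii)$ \emph{The integral of $W^s$.} Here $s=1/\log n\leq1/2$. Fix $\sigma$ and put $t=Cn^3(1+1/\sigma)$. The event $\{T\geq1\}$ is independent of $F$, and on it $\pi_j\leq\gamma_j$. Since $(1+u)^s\leq1+u^s$ for $u\geq0$,
\[
\mathrm P(T\geq1)\;\E\prod_j[1+t\pi_jy(z_j)]^s\leq\E\prod_j\big[1+(t\gamma_jy(z_j))^s\big]=\exp\Big(t^s\,\Gamma(s)\int y^s\,\dd\alpha\Big).
\]
Now $t^s\leq C^{1/2}e^3(1+1/\sigma)^{1/2}$, $\Gamma(s)\leq1/s=\log n$ and $\int y^s\,\dd\alpha\leq\int y^{1/2}\,\dd\alpha<\infty$. So, for a constant $C_1$ depending only on the prior, the exponent is at most
\[
C_1(1+1/\sigma)^{1/2}\log n\leq\frac\lambda4\Big(1+\frac1\sigma\Big)+\frac{C_1^2}\lambda(\log n)^2.
\]
Since $(Cn^{\bar\alpha+1})^s$ is bounded,
\[
\int W^s\,\dd\Pi\lesssim e^{C_1^2(\log n)^2/\lambda}\int(1+\sigma)^{\nu/2}e^{3\lambda/(4\sigma)}\,G(\dd\sigma),
\]
and the last integral is finite.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{app:th2}

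\begin{proof}
For large $n$, take $s=1/\log n$ and $\theta^*=(F_\sigma,\sigma)$, where $\sigma=n^{-1/(2\beta+1)}$ if $r=0$ and $\sigma=(c/\log n)^{1/r}$ if $r\in[1,2]$. By \eqref{hyp}, $nd_\sigma\lesssim n(\epsilon_n^*)^2$. The function $W$ of Proposition~\ref{prop:dp} satisfies
\[
\log W(\theta^*)\lesssim\log n+1/\sigma+N_\sigma(\log n+a_\sigma^\delta)\lesssim n(\epsilon_n^*)^2(\log n)^{2\kappa-1},
\]
where $2\kappa-1=\rho_2+\max\{1,\delta\rho_1\}$ if $r=0$ and $2\kappa-1=2+2/r$ if $r\in[1,2]$. In both cases the right-hand side also dominates $(\log n)^2$. Thus \eqref{four} holds with $D=C'n(\epsilon_n^*)^2(\log n)^{2\kappa-1}\to\infty$, for some constant $C'$. Since $D/(sn)=C'(\epsilon_n^*)^2(\log n)^{2\kappa}$, Proposition~\ref{prop:gen} and \eqref{L1} give both assertions.
\end{proof}

\end{document}
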